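# Robust Hypothesis Testing with α-Divergence for Multiple Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimax robust test is sought for $n$ independent and identically distributed observations whose distribution lies, under each of two hypotheses, in an $\alpha$-divergence ball. For $n=1$, Gül and Zoubir obtained least favorable distributions and an exactly minimax likelihood ratio test. Here, all sample sizes to which this result extends are determined. Least favorable distributions exist for all nominal distributions, robustness parameters and priors if and only if $n=1$, or $\alpha\ge n$, or $n=2$ and $\alpha\le0$. For every other $\alpha$ and $n$, they still exist if the nominal densities are positive, the nominal test is nontrivial and the balls are small enough. The least favorable densities are given in parametric form and are shown to be unique in the nondegenerate case for $\alpha\ge n$. Counterexamples on at most five points show that the classification is sharp.

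## I. Introduction

A detector designed for two nominal distributions can perform poorly when the data follow slightly different ones. Minimax robust testing replaces each nominal distribution by a neighborhood and minimizes the largest error probability. The solution is most useful when there is a pair of least favorable distributions (LFDs). The robust detector is then the likelihood ratio test for this pair, and its guaranteed error probability is exactly the Bayes risk of the pair.

Huber found such pairs for contamination and total variation neighborhoods [1]. His result was extended to 2-alternating capacities by Huber and Strassen [2] and to density bands by Kassam [3]. In these models one pair serves for all thresholds, and hence for all sample sizes. Divergence balls, which are better suited to modeling errors, lack this property in general [4]. Levy nevertheless obtained an exact solution for Kullback–Leibler (KL) balls, for one observation and under symmetry and monotonicity assumptions [5]. Gül and Zoubir removed these assumptions [6] and treated every $\alpha$-divergence and arbitrary priors [7, Theorem III.1]. Their observation may be a vector, but the ball then constrains its joint law, so repeated independent measurements are not covered.

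Later work on repeated measurements changes either the model or the criterion. Fauß, Zoubir and Poor describe the fixed sample size problem for divergence balls as typically intractable, and show that the single-sample LFDs remain least favorable if the balls are replaced by density bands [8]; see also the survey [9]. Gül derives tests with the best worst-case error exponent [10] and studies their relation to pairs that are least favorable for all thresholds [11], [12]. Finite sample bounds are given in [13]. These works do not decide when the original balls admit an exact saddle point for a given $n\ge2$ and given priors.

In this paper, the pairs $(\alpha,n)$ for which such a saddle point always exists are determined. The LFDs are allowed to depend on $n$ and, as in [7], on the priors. For example, the $\chi^2$ distance and the reverse KL-divergence always support two observations, and the order $\alpha=4$ used in the simulations of [7] always supports four. Any prescribed sample size is covered by choosing $\alpha\ge n$.

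The main tool is a concavity property of the error probability along trimmed power means of densities. On two points it corresponds to a known stochastic comparison between a binomial distribution and a binomial mixture [14], [15]. Conditional negative definiteness, which controls one term in the proof, was used in [16] to obtain concavity along straight lines.

Section II formulates the problem. Section III states the main theorem and proves its positive assertions. Section IV gives the counterexamples, and Section V concludes the paper.

## II. Problem Formulation

### A. Background

Let $f_0,f_1$ be probability densities on a $\sigma$-finite measure space $(\Omega,\mathscr A,\mu)$. For $\alpha\in\mathbb R$, let
$$D(g,f)=\int f\,\varphi(g/f)\,d\mu,\qquad \varphi(u)=\frac{u^\alpha-1-\alpha(u-1)}{\alpha(\alpha-1)},\tag{1}$$
with $\varphi(u)=u-1-\log u$ for $\alpha=0$ and $\varphi(u)=u\log u-u+1$ for $\alpha=1$. Where $f=0<g$, the integrand is $g/(1-\alpha)$ if $\alpha<1$ and infinite otherwise. For $\alpha\notin\{0,1\}$, this gives $D(g,f)=(\int g^\alpha f^{1-\alpha}d\mu-1)/(\alpha(\alpha-1))$, as in [7]. The uncertainty classes are the sets of probability densities
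$$\mathcal G_i=\{g: D(g,f_i)\le\epsilon_i\},\qquad \epsilon_i>0,\quad i\in\{0,1\}.\tag{2}$$

Three standard properties are used [17]. The divergence $D$ is jointly convex. It does not increase when both arguments pass through the same channel. For probability measures on $[0,1]$, it is jointly lower semicontinuous under weak convergence.

In addition, there is $c_\alpha>0$ such that, whenever $f>0$ and $1/2\le \tilde g/f\le2$,
$$D(g,f)-D(\tilde g,f)-\int\varphi'(\tilde g/f)(g-\tilde g)\,d\mu\ \ge\ c_\alpha\|g-\tilde g\|_1^2.\tag{3}$$
Indeed, $\varphi''$ is bounded away from zero on $[1/4,9/4]$. With convexity, this bounds $\varphi(u)-\varphi(v)-\varphi'(v)(u-v)$ from below by a positive multiple of $(u-v)^2/(u+v)$ for $u\ge0$ and $v\in[1/2,2]$. The Cauchy–Schwarz inequality then gives (3).

Under $\mathcal H_i$, which has prior probability $\pi_i>0$, the observations $Y_1,\dots,Y_n$ are independent with a common density $g_i\in\mathcal G_i$. A decision rule $\delta:\Omega^n\to[0,1]$ has the error probabilities
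$$P_F(\delta,g_0)=\int\delta\,g_0^{\otimes n},\qquad P_M(\delta,g_1)=\int(1-\delta)\,g_1^{\otimes n},\qquad P_E=\pi_0P_F+\pi_1P_M.\tag{4}$$
The minimum of $P_E$ over $\delta$ is the Bayes risk
$$R(g_0,g_1)=\int\min\{\pi_0g_0^{\otimes n},\pi_1g_1^{\otimes n}\}.\tag{5}$$
It is attained exactly by the likelihood ratio tests with threshold $\rho=\pi_0/\pi_1$. A rule that ignores the data achieves $\pi_{\min}=\min\{\pi_0,\pi_1\}$.

Let $T=f_1/(f_0+f_1)$, with $T=0$ where both densities vanish. A rule is called *monotone* if it is a symmetric, coordinatewise nondecreasing function of $T(y_1),\dots,T(y_n)$.

### B. Saddle value specification

A rule $\hat\delta$ and a pair $(\hat g_0,\hat g_1)\in\mathcal G_0\times\mathcal G_1$ form a saddle point if
$$P_E(\hat\delta,g_0,g_1)\le P_E(\hat\delta,\hat g_0,\hat g_1)\le P_E(\delta,\hat g_0,\hat g_1)\tag{6}$$
for all rules $\delta$ and all $g_i\in\mathcal G_i$. The pair is then least favorable, and it forms a saddle point with every minimax rule.

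For a symmetric rule $\delta$ and a pair $(g_0,g_1)$, define the error probabilities given one observation,
$$\kappa_0(y)=\mathbb E_{g_0}[\delta(y,Y_2,\dots,Y_n)],\qquad \kappa_1(y)=\mathbb E_{g_1}[1-\delta(y,Y_2,\dots,Y_n)].\tag{7}$$
Taylor's formula along a line segment gives
$$\Big|P_F(\delta,g)-P_F(\delta,g_0)-n\int\kappa_0(g-g_0)\,d\mu\Big|\le n^2\|g-g_0\|_1^2,\tag{8}$$
and likewise for $P_M$. The triple $(\delta,g_0,g_1)$, with $g_i\in\mathcal G_i$, is called *stationary* if $\delta$ attains $R(g_0,g_1)$ and
$$\int\kappa_i(g-g_i)\,d\mu\le0\qquad\text{for all } g\in\mathcal G_i,\ i\in\{0,1\}.\tag{9}$$
Since the balls are convex, every saddle point with a symmetric rule is stationary. For $n=1$ the converse holds by linearity. For $n\ge2$, $P_E$ need not be quasi-concave in the densities, so Sion's theorem, on which [7] relies, does not apply.

### C. Problem definition

The pair $(\alpha,n)$ is called *solvable* if (6) has a solution for every measure space, all nominal densities, all $\epsilon_0,\epsilon_1>0$ and all priors. The problem is to find the solvable pairs and to describe the solutions.

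## III. Robust Detection with Multiple Observations

Let $\Psi(x)=[1+(\alpha-1)x]_+^{1/(\alpha-1)}$ for $\alpha\ne1$, and $\Psi(x)=e^x$ for $\alpha=1$.

**Theorem III.1.**

*(a) The pair $(\alpha,n)$ is solvable if and only if*
$$n=1,\qquad\text{or}\qquad\alpha\ge n,\qquad\text{or}\qquad n=2\ \text{ and }\ \alpha\le0.\tag{10}$$
*In every other case there is a problem with positive nominal densities on at most five points that has no saddle point.*

*(b) Let $\alpha$ and $n$ be arbitrary, $f_0,f_1>0$ and $R(f_0,f_1)<\pi_{\min}$. Then there is $\epsilon^*>0$ such that a saddle point exists whenever $\epsilon_0,\epsilon_1\le\epsilon^*$.*

*(c) Under (10), and in the setting of (b), the robust decision rule can be chosen monotone. If $f_0,f_1>0$ and the saddle value is less than $\pi_{\min}$, then this rule and any least favorable pair satisfy, almost everywhere,*
$$\hat g_i=\Psi\Big(\frac{\kappa_i-\nu_i}{\lambda_i}\Big)f_i,\qquad i\in\{0,1\},\tag{11}$$
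$$\hat\delta(y_1,\dots,y_n)=\begin{cases}0,&\prod_k\hat g_1(y_k)<\rho\prod_k\hat g_0(y_k),\\ 1,&\prod_k\hat g_1(y_k)>\rho\prod_k\hat g_0(y_k).\end{cases}\tag{12}$$
*Here $\kappa_i$ is given by (7) at the saddle point, and the parameters $\lambda_i>0$, $\nu_i\in\mathbb R$ satisfy*
$$\int\hat g_i\,d\mu=1,\qquad D(\hat g_i,f_i)=\epsilon_i.\tag{13}$$
*If moreover $n=1$ or $\alpha\ge n$, the least favorable pair is unique.*

For $n=1$, one has $\kappa_0=\hat\delta$ and $\kappa_1=1-\hat\delta$. The LFDs are then multiples of the nominals on $\{\hat\delta=0\}$ and on $\{\hat\delta=1\}$, and $\hat g_1=\rho\hat g_0$ in between. This is the three-region solution of [7].

Existence under (10) is proved in three steps. The minimization step constructs a stationary triple on a finite alphabet. The maximization step shows that it is a saddle point. The limiting step passes to general spaces. Parts (c) and (b) follow in Sections III-B and III-C, and the necessity of (10) in Section IV.

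### A. Derivation of the saddle point

In the first two steps, $\Omega=\{1,\dots,m\}$, the nominals are positive, and $f_1/f_0$ is strictly increasing.

#### 1) Minimization step

**Lemma III.2.** *For every $\alpha$ and $n$, there is a stationary triple $(\hat\delta,\hat g_0,\hat g_1)$ such that $\hat\delta$ is monotone, $\hat g_0/f_0$ is nondecreasing, $\hat g_1/f_1$ is nonincreasing, and $\hat g_1(j)\hat g_0(k)\le\hat g_1(k)\hat g_0(j)$ for $j<k$.*

*Proof.* Fix $\eta>0$. Given a monotone $\delta$ and $g_i\in\mathcal G_i$, replace $\delta$ by the set of monotone rules that minimize $P_E(\cdot,g_0,g_1)$ among monotone rules. Replace $g_i$ by the maximizer over $\mathcal G_i$ of
$$g\mapsto\sum_j\kappa_i(j)g(j)+\eta\sum_jf_i(j)\log g(j).$$
This maximizer is unique, positive and continuous in $\kappa_i$. The resulting correspondence on a compact convex set has a closed graph and nonempty convex values. By Kakutani's theorem [18], it has a fixed point $(\delta,g_0,g_1)$.

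Write $u_i=g_i/f_i$. Then
$$\kappa_i(j)\le\kappa_i(k)\quad\Longrightarrow\quad u_i(j)\le u_i(k).\tag{14}$$
Otherwise, redistribute the mass $g_i(j)+g_i(k)$ in proportion to $f_i$. This moves mass from $j$ to $k$, so the linear term does not decrease. By Jensen's inequality, $D$ does not increase and the logarithmic term strictly increases, which is a contradiction. In particular, $u_0$ is nondecreasing and $u_1$ is nonincreasing.

Suppose that $g_1(j)/g_0(j)>g_1(k)/g_0(k)$ for some $k=j+1$. Then the numbers $\theta_i=g_i(k)/(g_i(j)+g_i(k))$ satisfy $\theta_1<\theta_0$. For each $z\in\Omega^{n-1}$, replace both $\delta(j,z)$ and $\delta(k,z)$ by $(1-\theta_1)\delta(j,z)+\theta_1\delta(k,z)$, and then average over permutations of the coordinates. The new rule is monotone and has the same $P_M$, while $P_F$ decreases by
$$(\theta_0-\theta_1)(g_0(j)+g_0(k))(\kappa_0(k)-\kappa_0(j)).$$
Optimality forces $\kappa_0(j)=\kappa_0(k)$. Since $g_0>0$ and $\delta$ is monotone, $\delta(j,\cdot)=\delta(k,\cdot)$, and so $\kappa_1(j)=\kappa_1(k)$. By (14), $u_i(j)=u_i(k)$ for both $i$. Then $f_1/f_0$ decreases from $j$ to $k$, which is a contradiction.

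Hence $g_1/g_0$ is nondecreasing. A monotone likelihood ratio test therefore exists, and $\delta$ attains $R(g_0,g_1)$.

Finally, let $\eta\to0$ along a convergent subsequence of fixed points. The monotonicity properties and the optimality of $\delta$ pass to the limit. For each positive $g\in\mathcal G_i$, the fixed points satisfy $\sum\kappa_i(g-g_i)\le-\eta\sum f_i\log g$. Such $g$ are dense in $\mathcal G_i$, so the limit satisfies (9). ∎

#### 2) Maximization step

Let $n\ge2$. For probability vectors $\hat g,g$ and $t\in[0,1]$, define
$$p_j(t)=\big((1-t)\hat g(j)^n+t\,g(j)^n\big)^{1/n},\qquad S_j(t)=\min\Big\{1,\sum_{k\ge j}p_k(t)\Big\},\qquad q_j=S_j-S_{j+1}.\tag{15}$$
The power mean inequality gives $S_1=1$. Thus $q(t)$ is the probability vector obtained from $p(t)$ by removing the excess mass from the lowest letters. In particular, $q\le p$, $q(0)=\hat g$ and $q(1)=g$.

**Lemma III.3.** *For every symmetric, coordinatewise nondecreasing rule $\delta$ on $\{1,\dots,m\}^n$, the function $P(t)=P_F(\delta,q(t))$ is concave on $[0,1]$.*

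*Proof.* By continuity, assume $\hat g,g>0$. Then $p_j''=-(n-1)(p_j')^2/p_j$, so the tail sums of $p$ and the functions $S_j$ are concave.

Let $r(t)$ be the largest $j$ with $S_j(t)=1$. Each set $\{t:S_j(t)=1\}$ is an interval, so $r$ is locally constant outside a finite set. On an open interval where $r$ is constant, $q_j=p_j$ for $j>r$ and $q_j=0$ for $j<r$. For $j,k\ge r$, put
$$K_{jk}=\mathbb E_q[\delta(j,k,Y_3,\dots,Y_n)],\qquad \kappa(j)=\sum_kK_{jk}q_k,\qquad v_j=q_j'.$$
Since $\sum_jq_j''=0$,
$$\frac{P''}{n(n-1)}=\sum_{j,k\ge r}K_{jk}v_jv_k-\sum_{j>r}(\kappa(j)-\kappa(r))\frac{v_j^2}{q_j}.\tag{16}$$

Let $b_j=K_{jr}$ and write $K_{jk}=\max\{b_j,b_k\}+N_{jk}$. Symmetry and monotonicity give $N_{jk}=N_{kj}\ge0$ and $N_{jr}=0$. Since $\sum_jv_j=0$,
$$\sum_{j,k}\max\{b_j,b_k\}v_jv_k=-\sum_{j,k}\min\{b_j,b_k\}v_jv_k=-\int_0^1\Big(\sum_{j:\,b_j>s}v_j\Big)^2ds\le0.$$
For the other part, use $2v_jv_k\le v_j^2q_k/q_j+v_k^2q_j/q_k$ and $N_{jk}\le K_{jk}-b_k$ to get
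$$\sum_{j,k>r}N_{jk}v_jv_k\le\sum_{j>r}\frac{v_j^2}{q_j}\sum_{k\ge r}N_{jk}q_k\le\sum_{j>r}\frac{v_j^2}{q_j}(\kappa(j)-\kappa(r)).$$
By (16), $P''\le0$.

It remains to treat the finitely many exceptional points. The function $P$ is a polynomial in $S_2,\dots,S_m$, with partial derivatives
$$n\,\mathbb E_q[\delta(j,Y_2,\dots,Y_n)-\delta(j-1,Y_2,\dots,Y_n)]\ge0.$$
Each $S_j'$ can only jump downward, so the same is true of $P'$. ∎

**Lemma III.4.** *Under (10), the finite problem has a saddle point with a monotone rule.*

*Proof.* Take the triple of Lemma III.2. For $n=1$ it is a saddle point. For $n\ge2$, fix $g\in\mathcal G_0$. It is shown below that $P_F(\hat\delta,g)\le P_F(\hat\delta,\hat g_0)$. The inequality for $P_M$ follows by exchanging the hypotheses, reversing the alphabet and replacing $\hat\delta$ by $1-\hat\delta$.

*Case $\alpha\ge n$.* Use (15) with $\hat g=\hat g_0$. Since $x\mapsto x^{\alpha/n}$ is convex,
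$$q_j^\alpha\le p_j^\alpha\le(1-t)\hat g_0(j)^\alpha+t\,g(j)^\alpha,\tag{17}$$
and therefore $q(t)\in\mathcal G_0$.

Because $\hat g_0/f_0$ is nondecreasing, the support of $\hat g_0$ has the form $\{j_*,\dots,m\}$. For $j\ge j_*$, $S_j(t)=S_j(0)+O(t)$. For $j<j_*$, $1\ge S_j(t)\ge S_{j_*}(t)=1-O(t)$. Hence $q(t)-\hat g_0=O(t)$, and (8) and (9) give $P(t)\le P(0)+O(t^2)$. By Lemma III.3,
$$P(1)-P(0)\le\limsup_{t\downarrow0}\frac{P(t)-P(0)}{t}\le0.$$

*Case $n=2$, $\alpha\le0$.* All members of the balls are positive, and $\hat l=\hat g_1/\hat g_0$ is nondecreasing. If $\hat l(m)^2\le\rho$ or $\hat l(1)^2\ge\rho$, a constant rule attains $R(\hat g_0,\hat g_1)$ and gives a saddle point. Assume therefore that $\hat l(1)^2<\rho<\hat l(m)^2$.

Put $b_j=\hat\delta(j,m)$, so that $b_m=1$, and let $N_{jk}=b_jb_k-\hat\delta(j,k)$. Then $N_{jm}=0$. Moreover, $N_{jk}\ge0$. If $b_j=1$ or $b_k=1$, this follows from monotonicity. Otherwise $\hat l(j)\hat l(m)\le\rho$ and $\hat l(k)\hat l(m)\le\rho$, so $\hat l(j)\hat l(k)<\rho$ and $\hat\delta(j,k)=0$.

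In place of (15), take $q_j(t)=\hat g_0(j)^{1-t}g(j)^t$ for $j<m$, and give the remaining mass to $m$. That mass is at least $\hat g_0(m)^{1-t}g(m)^t$. The ball is a sublevel set of $\sum f_0^{1-\alpha}q^\alpha$ if $\alpha<0$, and of $-\sum f_0\log q$ if $\alpha=0$. Both functions are decreasing and convex in $\log q$, so $q(t)\in\mathcal G_0$.

Now $P(t)=P_F(\hat\delta,q(t))=A^2-B^2$, where
$$A=1-\sum_{j<m}(1-b_j)q_j,\qquad B=\Big(\sum_{j,k<m}N_{jk}q_jq_k\Big)^{1/2}.$$
The function $A$ is concave in $t$. The function $B$ is convex, being the Euclidean norm of a vector of nonnegative convex functions. On the cone $A\ge B\ge0$, the expression $\sqrt{A^2-B^2}$ is concave, increasing in $A$ and decreasing in $B$. Hence $\sqrt{P(t)}$ is concave. Since $P(0)>0$ and $P'(0)\le0$ by (9), it follows that $P(1)\le P(0)$. ∎

#### 3) Limiting step

Return to a general space. Let $h=(f_0+f_1)/2$, and let $\omega$ be the law of $T$ under $h$. For $M\ge2$, cut $[0,1]$ into $M$ equal intervals and label those of positive $\omega$-measure by their midpoints. Merge the others into neighboring intervals, so that each resulting cell is an interval with one label.

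Define a channel $W_M$ as follows. With probability $1-1/M$ it outputs the label of $T(y)$. Otherwise it outputs the label of an independent draw from $\omega$. The output nominals $f_i^M$ are positive, and on each cell
$$\frac{f_1^M}{f_0^M+f_1^M}=\Big(1-\frac1M\Big)\mathbb E_h[T\mid\text{cell}]+\frac1{2M}.$$
Thus $f_1^M/f_0^M$ is strictly increasing. The problem with these nominals and the original radii and priors is called the $M$-th quantized problem. As $M\to\infty$, $f_i^M$ converges weakly to the law $F_i^T$ of $T$ under $f_i$.

**Lemma III.5.** *If, for all large $M$, the quantized problem has a saddle point with a monotone rule, then so does the original problem.*

*Proof.* Pass to a subsequence along which the saddle values $V_M$ converge to some $V$ and the LFDs converge weakly to probability measures $G_0,G_1$ on $[0,1]$. Lower semicontinuity gives $D(G_i,F_i^T)\le\epsilon_i$. The Bayes risk on $[0,1]$ is an infimum over continuous rules, so it is weakly upper semicontinuous. Hence $R(G_0,G_1)\ge V$.

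Write $G_i$ as $\gamma_i\,\omega$ plus a singular part of mass $s_i$. Choose an $\omega$-null set carrying both singular parts. The channel that replaces points of this set by draws from $\omega$ fixes $F_i^T$ and maps $G_i$ to $(\gamma_i+s_i)\omega$. It cannot increase $D$ or decrease $R$. Put $\hat g_i=(\gamma_i(T)+s_i)h$. The ratios $\hat g_i/h$ and $f_i/h$ are functions of $T$, so their divergences and Bayes risks can be computed on $[0,1]$. Therefore $\hat g_i\in\mathcal G_i$ and $R(\hat g_0,\hat g_1)\ge V$.

Next, apply $W_M$ to each observation and then use the quantized minimax rule. This defines a monotone rule $\delta_M$ on $\Omega^n$. Since $W_M$ maps $\mathcal G_i$ into the quantized ball, $P_E(\delta_M,g_0,g_1)\le V_M$ for all $g_i\in\mathcal G_i$. Apply weak compactness and Mazur's lemma in $L^2$ of a probability measure equivalent to $\mu^{\otimes n}$. They give convex combinations of the tails of $(\delta_M)$ that converge almost everywhere. Their pointwise upper limit $\hat\delta$ is monotone, and dominated convergence gives
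$$P_E(\hat\delta,g_0,g_1)\le V\le R(\hat g_0,\hat g_1)\qquad\text{for all }g_i\in\mathcal G_i.$$
This implies (6). ∎

Lemmas III.4 and III.5 prove that (10) is sufficient.

### B. Parametric forms of the LFDs

Let $f_0,f_1>0$. Consider a stationary triple with a monotone rule and $\hat R=R(\hat g_0,\hat g_1)<\pi_{\min}$.

By monotonicity, the sign of $\hat\delta(y,z)-\hat\delta(y',z)$ does not change with $z$. Its mean absolute value under $\hat g_0^{\otimes(n-1)}$ is therefore $|\kappa_0(y)-\kappa_0(y')|$. Let $\mathbf Y,\mathbf Y'$ be independent samples of size $n$ from $\hat g_0$. Exchanging their coordinates one at a time gives
$$n\,\mathbb E|\kappa_0(Y_1)-\kappa_0(Y_1')|\ \ge\ \mathbb E|\hat\delta(\mathbf Y)-\hat\delta(\mathbf Y')|\ \ge\ (1-\hat R/\pi_0)\,P_F(\hat\delta,\hat g_0).\tag{18}$$
The last inequality holds because (5) implies $\Pr[\hat\delta(\mathbf Y')=0]\ge1-\hat R/\pi_0$. The same bound holds with $\kappa_1$, $\pi_1$ and $P_M$.

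Suppose that both error probabilities are positive. By (18), $\kappa_i$ has positive variance under $\hat g_i$. By (9), $\hat g_i$ maximizes $\int\kappa_ig\,d\mu$ under the convex constraint $D(g,f_i)\le\epsilon_i$, which $f_i$ satisfies strictly. The multiplier theorem for convex programs [19, Section 8.3] gives $\lambda_i\ge0$ such that $\lambda_i(D(\hat g_i,f_i)-\epsilon_i)=0$ and $\hat g_i$ maximizes
$$\int\kappa_ig\,d\mu-\lambda_iD(g,f_i)\tag{19}$$
over all densities of finite divergence.

The density $\hat g_i(1+(\kappa_i-\mathbb E_{\hat g_i}\kappa_i)/2)$ has finite divergence and a strictly larger linear term. Hence $\lambda_i>0$, and (13) follows. Transferring small masses between sets on which $\hat g_i/f_i$ is bounded shows that $\kappa_i-\lambda_i\varphi'(\hat g_i/f_i)$ equals a constant $\nu_i$ on $\{\hat g_i>0\}$ and is at most $\nu_i$ elsewhere. This is (11). Equation (12) holds because $\hat\delta$ attains the Bayes risk.

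At a saddle point with $\hat R<\pi_{\min}$, both error probabilities are indeed positive. If $P_F(\hat\delta,\hat g_0)=0$, then $P_F(\hat\delta,f_0)=0$, so $\hat\delta=0$ almost everywhere and $\hat R=\pi_1$. The case of $P_M$ is symmetric. Uniqueness is proved in the Appendix.

### C. Small robustness parameters

To prove (b), let $\epsilon=\max\{\epsilon_0,\epsilon_1\}$ and take the triple of Lemma III.2 for the $M$-th quantized problem. All bounds below hold for large $M$ and small $\epsilon$, with constants independent of both.

By (3), $\|\hat g_i-f_i^M\|_1=O(\sqrt\epsilon)$. By upper semicontinuity, $\limsup_MR(f_0^M,f_1^M)\le R(f_0,f_1)$. Hence $\hat R\le\pi_{\min}-c$ for some $c>0$.

It follows that $1-P_M(\hat\delta,\hat g_1)\ge c$. The rule obtained by composing $W_M$ with $\hat\delta$ thus decides for $\mathcal H_1$ with probability at least $c/2$ under $f_1^{\otimes n}$. By absolute continuity, it does so with probability bounded away from zero under $f_0^{\otimes n}$. Therefore $P_F(\hat\delta,\hat g_0)$ is bounded away from zero, and likewise $P_M(\hat\delta,\hat g_1)$. Section III-B now gives (11), (13) and
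$$\mathbb E_{\hat g_i}|\kappa_i(Y_1)-\kappa_i(Y_1')|\ge c'>0.$$

Let $u_i=\hat g_i/f_i^M$. By Markov's inequality, the set $\{|u_i-1|>\epsilon^{1/4}\}$ has probability $O(\epsilon^{1/4})$ under $f_i^M$, and hence under $\hat g_i$. Outside it, $|\kappa_i-\nu_i|=\lambda_i|\varphi'(u_i)|=\lambda_iO(\epsilon^{1/4})$. Thus $c'\le(\lambda_i+1)O(\epsilon^{1/4})$, and $\lambda_i\to\infty$ as $\epsilon\to0$, uniformly in $M$.

The function $u_i$ takes a value at least $1$ and a value at most $1$. Since $0\le\kappa_i\le1$, (11) implies $\nu_i\in[0,1]$. For small $\epsilon$, (11) then gives $1/2\le u_i\le2$ everywhere. By (3) and (13), every $g$ in the quantized ball satisfies
$$\sum\kappa_i(g-\hat g_i)=\lambda_i\sum\varphi'(u_i)(g-\hat g_i)\le-c_\alpha\lambda_i\|g-\hat g_i\|_1^2.$$
Once $c_\alpha\lambda_i\ge n$ for both $i$, (8) shows that the triple is a saddle point. Lemma III.5 completes the proof of (b).

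## IV. Counterexamples

On a finite alphabet, it suffices to find a finite mixture $Q$ of product densities $g^{\otimes n}$, $g\in\mathcal G_0$, such that
$$\sum\min\{\pi_0Q,\pi_1f_1^{\otimes n}\}>\max_{g\in\mathcal G_0}R(g,f_1).\tag{20}$$

To see this, first mix both nominals and all component densities of $Q$ with the same small proportion of the uniform density. The components stay in the new ball by joint convexity. The right side of (20) is upper semicontinuous under this perturbation, because $D$ is lower semicontinuous. Hence (20) persists with positive nominals.

If a saddle point exists, averaging the first inequality in (6) over the mixture bounds the left side of (20) by $R(\hat g_0,\hat g_1)$. By (3), this is at most the right side plus $O(\sqrt{\epsilon_1})$. Thus (20) excludes a saddle point for all small $\epsilon_1>0$.

The following three examples cover all pairs outside (10). In each, $\tau>0$ is small and asymptotic notation refers to $\tau\to0$.

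### A. The case $1\le\alpha<n$

Take equal priors, any $\epsilon_0>0$, and $\Omega=\{1,\dots,5\}$. Choose $\gamma$ with $2^{-n/\alpha}<\gamma<1/2$. Let $(x_2^*,x_3^*)$ maximize $x_2x_3^{n-1}$ over nonnegative numbers with $x_2^\alpha+x_3^\alpha=1$, and let $\beta$ be the maximum. Put $A=\gamma^{1/n}$, $B=(\gamma\beta)^{1/n}$ and
$$(w_1,w_2,w_3)=(\tau^n,\tau^{2n-1},\tau^{n-1}),\qquad (f_1(1),f_1(2),f_1(3))=(A\tau^n,B\tau,B\tau^{n+1}).$$
For $j\le3$, let
$$f_0(j)=\Big(\frac{w_j^\alpha}{\alpha(\alpha-1)\epsilon_0}\Big)^{1/(\alpha-1)}\ \text{ if }\alpha>1,\qquad f_0(j)=e^{-\epsilon_0/w_j}\ \text{ if }\alpha=1.$$
The remaining mass of $f_0$ is placed on letter 4, and that of $f_1$ on letter 5.

Every $g\in\mathcal G_0$ vanishes at letter 5. Write $g(j)=w_jx_j$ for $j\le3$. By (1), $x$ is bounded on $\mathcal G_0$ uniformly in $\tau$, and uniformly for bounded $x$,
$$D(g,f_0)=\epsilon_0(x_1^\alpha+x_2^\alpha+x_3^\alpha)+o(1).$$

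Only sequences in $\{1,2,3\}^n$ contribute to the Bayes risk. For such a sequence with $n_j$ occurrences of $j$, put $d=(n-1)n_2-n_3$. Its probability is $O(\tau^{n^2+d})$ under $g$ and $O(\tau^{n^2-d})$ under $f_1$. Moreover, $d=0$ only if $(n_2,n_3)$ is $(0,0)$ or $(1,n-1)$. Therefore
$$2\tau^{-n^2}R(g,f_1)=\min\{x_1^n,\gamma\}+n\min\{x_2x_3^{n-1},\gamma\beta\}+O(\tau).\tag{21}$$
For a mixture, the two monomials are replaced by their averages.

Reaching both $x_1^n\ge\gamma$ and $x_2x_3^{n-1}\ge\gamma\beta$ requires $\sum_jx_j^\alpha\ge2\gamma^{\alpha/n}>1$. By compactness, the maximum of (21) over $\mathcal G_0$ has an upper limit strictly below $\gamma+n\gamma\beta$.

Now let $\theta=(2\gamma)^{1/n}<1$. The points $(\theta,0,0)$ and $(0,\theta x_2^*,\theta x_3^*)$ are feasible for small $\tau$. Their equal mixture attains $\gamma+n\gamma\beta$ in the limit, which proves (20).

### B. The case $\alpha<1$, $n\ge3$

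Take equal priors, $\Omega=\{1,2,3\}$ and $L=(2n-1)(n-1)$. Choose $s\ge5$ such that $\sigma=1/((1-\alpha)s)\le1$. Let
$$f_0=(1-\tau^{2n-3},\ \tau^{2n-3},\ 0),\qquad f_1=\big(2^{n-1}\tau^L,\ \tfrac12-2^{n-1}\tau^L,\ \tfrac12\big),\qquad\epsilon_0=\tfrac12s^2\tau^{2n-1}.$$
Write $g(2)=\tau^{2n-3}(1+\tau\xi)$ and $g(3)=\tau^{2n-1}x$. By (1), $\xi$ and $x$ are uniformly bounded on $\mathcal G_0$, and for bounded $(\xi,x)$,
$$D(g,f_0)=\tau^{2n-1}\big(\xi^2/2+\sigma sx+o(1)\big).$$

The contributions to $2R(g,f_1)$ fall into four groups.

- Sequences without letter 1 contribute $(g(2)+g(3))^n=\tau^{L-1}+n\tau^L(\xi+o(1))$.
- Permutations of $(1,3,\dots,3)$ contribute $n\tau^L(\min\{x^{n-1},1\}+o(1))$.
- The other sequences with exactly one letter 1 contribute at most their total probability $C_\tau$ under $f_1^{\otimes n}$.
- The remaining sequences contribute $O(\tau^{2L})$.

Consequently,
$$2R(g,f_1)\le C_\tau+\tau^{L-1}+n\tau^L\big(\xi+\min\{x^{n-1},1\}+o(1)\big).\tag{22}$$
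The limiting constraint $\xi^2+2\sigma sx\le s^2$ implies $\xi\le s-\sigma x$. Since $\min\{x^{n-1},1\}\le\min\{x,1\}$ and $\sigma\le1$, the bracket in (22) is at most $s+1-\sigma+o(1)$ on $\mathcal G_0$.

Give weight $2^{1-n}\le1/4$ to $(\xi,x)=(s-3\sigma,2)$ and the remaining weight to $(s-\sigma/8,0)$. Both points satisfy the limiting constraint strictly. Every sequence in the third group has mixture probability at least a constant times $\tau^{L-2}$, which exceeds its probability under $f_1^{\otimes n}$. That group therefore contributes exactly $C_\tau$.

For this mixture, (22) becomes an equality with $\xi$ and $x^{n-1}$ replaced by their averages. These averages are at least $s-27\sigma/32$ and exactly $1$, respectively. Their sum exceeds $s+1-\sigma$, which proves (20).

### C. The case $0<\alpha<1$, $n=2$

Let $\Omega=\{1,2,3\}$, $X=2^{1/\alpha}$ and $Z=(5/2)^{1/\alpha}$. Choose $f_0$ with $f_0(3)=0$ and
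$$f_0(1)^{1-\alpha}\tau^{2\alpha}=f_0(2)^{1-\alpha}\tau^\alpha=:\theta.$$
Define $\epsilon_0>0$ by $1-\alpha(1-\alpha)\epsilon_0=5\theta/2$. In the coordinates $g(1)=\tau^2x_1$ and $g(2)=\tau x_2$, the ball is given by $x_1^\alpha+x_2^\alpha\ge5/2$.

Put $z=(\tau^2,\tau,Z)$, $f_1=z/\|z\|_1$ and $\pi_1/\pi_0=\|z\|_1^2$. The Bayes risk of any law $Q$ on $\Omega^2$ against $f_1^{\otimes2}$ is $\pi_0(1-E)$, where $E=\sum(Q-z\otimes z)_+$. For $Q=g^{\otimes2}$,
$$E\ge\tau^4(x_1^2-1)_++2\tau^3(x_1x_2-1)_++\tau^2(x_2^2-1)_+.$$
If $E=O(\tau^4)$, then $x$ is bounded, and every limit point satisfies $x_2\le1$ and $x_1x_2\le1$. The ball constraint then gives $x_1>1$ and $x_1^\alpha+x_1^{-\alpha}\ge5/2$, that is, $x_1\ge X$. Hence
$$\liminf_{\tau\to0}\ \tau^{-4}\min_{g\in\mathcal G_0}E\ \ge\ X^2-1.$$

Now mix the feasible points $(X,1/X)$ and $(0,Z)$ with weights $1-w$ and $w$, where $w>0$ is so small that $(1-w)X^{-2}+wZ^2\le1$. Then $Q\le z\otimes z$ except at $(1,1)$, so
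$$\tau^{-4}E=\big((1-w)X^2-1\big)_+<X^2-1.$$
This proves (20) and establishes the necessity of (10). ∎

## V. Conclusion

The exact minimax solution for $\alpha$-divergence balls has been extended from one observation to every sample size $n\le\alpha$, and to two observations for $\alpha\le0$. No restriction on the nominal distributions, the radii or the priors is needed, and no further pair $(\alpha,n)$ has this property. For all other pairs, including the KL and Hellinger distances at any sample size, an exact solution was shown to exist for positive nominals with a nontrivial test and sufficiently small radii.

For $n\ge2$, the LFDs satisfy the coupled equations (11)–(13), which have not been reduced to two scalar equations as in [7]. The bound $\epsilon^*$ obtained here is not explicit and may depend on $n$. Its best value for given nominals, and uniqueness of the LFDs for $n\ge2$ and $\alpha<n$, are not settled here.

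## Appendix: Uniqueness of the LFDs

Assume the hypotheses of Theorem III.1(c). Let $\hat g\ne g$ be the $\mathcal H_0$ components of two least favorable pairs; the argument for $\mathcal H_1$ is symmetric. Both maximize $P_F(\hat\delta,\cdot)$ for the same monotone rule $\hat\delta$. If $n=1$, both maximize the same strictly concave functional (19), which is impossible.

Let $\alpha\ge n\ge2$. For $t\in(0,1)$, put $p=((1-t)\hat g^n+tg^n)^{1/n}$. Then $s=\int p\,d\mu-1>0$, and $p\to\hat g$ in $L^1$ as $t\to0$.

By (11), $\hat g/f_0$ and $g/f_0$ are functions of $T$. Partition $\Omega$ according to the dyadic intervals of order $M$ for $T$, discarding null cells. Average $\hat\delta$ over products of cells with respect to $f_0^{\otimes n}$, and apply Lemma III.3 to the cell probabilities of $\hat g$ and $g$. Spread the vectors in (15) within each cell in proportion to $f_0$. This gives functions $p_M$ and densities $q_M\le p_M$. By martingale convergence and Lemma III.3,
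$$p_M\to p\ \text{ in }L^1,\qquad\liminf_MP_F(\hat\delta,q_M)\ge P_F(\hat\delta,\hat g).$$
By (17), the inequality $q_M^\alpha\le p_M^\alpha-(p_M-q_M)^\alpha$, and Jensen's inequality,
$$\int q_M^\alpha f_0^{1-\alpha}d\mu\le1+\alpha(\alpha-1)\epsilon_0-s^\alpha+o(1).\tag{23}$$

For a density $q$, let $\kappa_q$ be the function $\kappa_0$ of (7) for $(\hat\delta,q)$. The variance $\operatorname{Var}_q(\kappa_q)$ is continuous in $q$ with respect to the $L^1$ norm, and by (18) it is positive at $\hat g$. Also, $\|q_M-\hat g\|_1\le\|p-\hat g\|_1+s+o(1)$. Hence $t$ can be fixed so small that the variance at $q_M$ is at least some $c>0$ for all large $M$.

Define
$$\tilde q_M=q_M\big(1+\sigma(\kappa_{q_M}-\mathbb E_{q_M}\kappa_{q_M})\big).$$
This is a density for $0<\sigma<1$, and $\tilde q_M\le(1+\sigma)q_M$. For a small fixed $\sigma<c/n$, (23) shows that $\tilde q_M\in\mathcal G_0$ for all large $M$. By (8),
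$$\liminf_MP_F(\hat\delta,\tilde q_M)\ge P_F(\hat\delta,\hat g)+nc\sigma-n^2\sigma^2>P_F(\hat\delta,\hat g).$$
This contradicts the maximality of $\hat g$. ∎
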